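# Near-Optimal Stochastic Optimization for Supermodular Rank-based Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of the structured hinge of a rank-based loss depends on an entire list, whereas a decomposable loss can be trained one sample at a time. We determine, loss by loss and up to logarithmic factors, how much of this gap is unavoidable. We consider lists of $P$ positive and $N\ge P$ negative samples, the standard pairwise discriminant function, and score gradients of norm at most one. The loss may be any supermodular function of the ranking. This class includes average precision (AP), NDCG, reciprocal rank and the F-measure.

We attach to each loss a number $\sigma$, its sensitivity. With $n=P+N$, a single estimator returns an unbiased gradient with second moment $O(\sigma^2\log^2 n)$ after reading $O(\log n)$ samples in expectation. For every unbiased estimator, the product of these two costs is $\Omega(\sigma^2/\log^2 n)$. The same number governs training. For affine scores, arbitrarily many queries, regularization $\lambda$ and sufficiently small error $\alpha$, the optimal number of samples read is $\sigma^2/(\lambda\alpha)$, up to powers of $\log n$. The order of $\sigma^2$ is $1$ for AP and NDCG, $N/P$ for the F-measure at the best threshold (when $N\le P^2$), and $P$ for reciprocal rank.

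## 1. Introduction

Retrieval systems are evaluated by measures such as average precision (AP) and normalized discounted cumulative gain (NDCG), which depend on the order of a whole list. A standard way to train for such a measure is to minimize its structured hinge upper bound [2, 8, 17]. Each gradient then requires a solution of the loss-augmented inference problem.

Mohapatra, Rolínek, Jawahar, Kolmogorov and Kumar [12] solved this problem in $O(N\log P)$ time for a class of losses that they call QS-suitable. They proved a matching comparison lower bound, and named the F-measure and reciprocal rank as further targets. Their algorithm still needs the score of every sample, while a stochastic gradient step for an ordinary SVM needs just one [14]. Their lower bound does not justify this remaining factor of $n$. It concerns writing down a ranking, and training needs only a gradient that is correct on average. We therefore ask how much more it must cost to train with a given rank-based loss than with a decomposable one.

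Earlier stochastic methods do not settle this question. Kar et al. [9] analyze mini-batch methods whose error bound vanishes only as the batch grows. Eban et al. [4] change the surrogate. Compositional methods [16] maintain a variable for each outer term of the objective, and their worst-case complexity is linear in the number of terms. Closest to our work, Levy et al. [11] apply multilevel Monte Carlo [1, 5, 13] to distributionally robust objectives. They prove near-optimality for two particular objectives and show that the direct estimator fails for a third.

We answer the question for every supermodular loss under binary relevance, in three steps. First, we define the *sensitivity* of a loss. It measures how far the most violating ranking moves when the scores of one class are perturbed at the scale of sampling noise or above. Up to logarithmic factors, it determines the cost of estimating the gradient. Second, we show that it also determines the number of samples that any algorithm must read to train to high accuracy, for affine scores and many queries. Third, we compute the sensitivity of standard losses up to constant factors. AP and NDCG turn out to be as cheap as decomposable losses, up to logarithms, even in running time. Reciprocal rank is polynomially more expensive, although it too is QS-suitable. The F-measure pays for the class imbalance.

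The randomized telescoping sum in our estimator comes from the multilevel literature, and the monotonicity of maximizers is due to Topkis [15]. Lower bounds through a Hellinger modulus of continuity follow Le Cam's two-point method as developed by Donoho and Liu [3]. Our main step is to show that one deterministic modulus makes the upper and lower bounds meet for every loss in the class.

## 2. Background

Throughout, $1\le P\le N$, $n=P+N$ and $\kappa=N/P$. All hidden constants are absolute. In particular, they do not depend on the loss.

### 2.1 The Ranking Framework

**Input.** A list consists of $P$ positive and $N$ negative samples. At the current parameters $w\in\mathbb R^d$, each sample has a score and a score gradient of Euclidean norm at most one. We write the scores of the two classes as $a_1\ge\dots\ge a_P$ and $b_1\ge\dots\ge b_N$, breaking ties by a fixed order. The corresponding gradients are $z_i^+$ and $z_j^-$. Algorithms are not given the sorted order.

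**Rankings as diagrams.** Let $y_i$ be the number of negatives ranked above the $i$-th positive, so that $0\le y_1\le\dots\le y_P\le N$. The *diagram* of the ranking is $Y=\{(i,j):1\le j\le y_i\}$. Unions and intersections of diagrams are diagrams. We identify the cell $(i,j)$ with the rectangle $(\frac{i-1}P,\frac iP]\times(\frac{j-1}N,\frac jN]$ and write $|Y|\in[0,1]$ for area. A rank-based loss is a function $\Delta(Y)$.

**Structured hinge.** With the pairwise discriminant function of [12, 17], it is optimal to order each class by score [12, Observation 1]. The hinge is therefore
$$J(w)=\max_Y\Phi(Y),\qquad \Phi(Y)=\Delta(Y)+\frac2{PN}\sum_{(i,j)\in Y}(b_j-a_i).$$
For our losses there is a largest maximizer under inclusion (Observation 1 below), which we denote by $Y(a,b)$. It gives the semi-gradient
$$g=\frac2{PN}\sum_{(i,j)\in Y(a,b)}(z_j^--z_i^+).$$

**Cost of an estimator.** Labels are known. *Reading* a sample reveals its score and gradient. An estimator reads samples, adaptively and at random, and returns a vector $G$. It has *bias* $\varepsilon$, *cost* $Q$ and *second moment* $V$ if, on every input,

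- $\|\mathbb EG-g\|\le\varepsilon$,
- the expected number of reads is at most $Q$, and
- $\mathbb E\|G\|^2\le V$.

The product $QV$ controls the work of stochastic gradient descent.

### 2.2 Loss Functions

A loss is *supermodular* if $\Delta(Y\cup Y')+\Delta(Y\cap Y')\ge\Delta(Y)+\Delta(Y')$ for all diagrams $Y,Y'$.

**Additive losses.** The negative-decomposable losses of [12] are those of the form $\Delta(Y)=\Delta(\emptyset)+\sum_{(i,j)\in Y}\ell_{ij}$. They satisfy the definition with equality. We will use two further conditions:
$$\text{(M1)}\quad \ell_{i,j}\le\ell_{i,j-1},\qquad\qquad\text{(M2)}\quad \ell_{i,j}\le\ell_{i+1,j-1}.$$
An additive loss is QS-suitable when it satisfies (M1) and each $\ell_{ij}$ can be evaluated in constant time.

**AP loss.** Here $\Delta=\frac1P\sum_i\frac{y_i}{i+y_i}$, so $\ell_{ij}=\frac{i}{P(i+j)(i+j-1)}$. Both conditions hold.

**Positional losses.** Here $\Delta=1-\sum_iD(i+y_i)$ with $D$ nonincreasing, so $\ell_{ij}=D(i+j-1)-D(i+j)$. Condition (M2) always holds. Condition (M1) holds if $D$ is convex, as it is for NDCG, where $D(t)\propto1/\log_2(1+t)$. For NDCG@$k$, precision@$k$ and recall@$k$, we have $D(t)=0$ for $t>k$.

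**Reciprocal rank loss.** Here $\Delta=1-1/(1+y_1)$. It is additive and satisfies (M1).

**F-measure loss.** Cutting the list at the best threshold gives
$$\Delta=\min_i\Big(1-\frac{2i}{P+i+y_i}\Big).$$
This is a minimum of nondecreasing functions of single coordinates. Hence $\Delta(Y\cap Y')$ equals the smaller of $\Delta(Y)$ and $\Delta(Y')$, and $\Delta(Y\cup Y')$ is at least the larger. The loss is therefore supermodular. So is the interpolated AP loss, which is a sum of such minima.

## 3. Multilevel Loss-Augmented Inference

### 3.1 Sensitivity of a Loss Function

Sampling disturbs extreme quantiles less than central ones. The transform $\vartheta(u)=\arcsin\sqrt u$ puts them on a common scale. For distributions $\mu,\nu$ on $\mathbb R$, let
$$\operatorname{dist}(\mu,\nu)=\sup_t\big|\vartheta(\mu(t,\infty))-\vartheta(\nu(t,\infty))\big|.$$
We apply this to score vectors through their empirical distributions.

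**Definition.** For $0\le\varepsilon\le1/2$, the *sensitivity* of a supermodular loss is
$$\sigma_\varepsilon=\sup\frac{|Y(a,b)\,\triangle\,Y(a',b')|-\varepsilon}{\delta+m^{-1/2}}.$$
The supremum is over pairs of inputs that agree on one class. Here $m\in\{P,N\}$ is the size of the other class, and $\delta$ is the distance between its two score vectors. We write $\sigma=\sigma_0$.

Moving all positive scores from very high to very low changes the area by one. It follows that
$$1/6\le\sigma_\varepsilon\le\sqrt N.\tag{1}$$

### 3.2 Key Observations

Two facts connect sensitivity to sampling. Their proofs, and all later ones, are in the Appendix.

**Observation 1.** *For a supermodular loss, $\Phi$ has a largest maximizer. If $a'\le a$ and $b'\ge b$ coordinatewise, then $Y(a,b)\subseteq Y(a',b')$.*

**Observation 2.** *Let $\hat F$ be the empirical distribution function of $B$ independent uniform variables on $(0,1)$, and let $D_B=\sup_u|\vartheta(\hat F(u))-\vartheta(u)|$. Then, for $r>0$,*
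$$\Pr[D_B>r+B^{-1/2}]\le4\sqrt B\,e^{-Br^2/3},\qquad\text{and}\qquad \mathbb ED_B^2=O(\log(2B)/B).$$

Under the quantile coupling, a sample of size $B$ from any distribution lies within distance $D_B$ of that distribution. This gives the upper bound: if the sensitivity is small, a small batch nearly determines the most violating diagram.

For the lower bound, two nearby score vectors need not be hard to tell apart, since they may have no value in common. Observation 1 lets us enclose them between two random inputs that are hard to tell apart and whose diagrams typically differ at least as much.

### 3.3 Sample and Correct

Algorithm 1 stretches a batch to the length of the list and solves the inference problem with the loss of the *full* list. A rarely executed correction removes the bias.

> **Algorithm 1.** Estimating the semi-gradient with top level $L$.
>
> **function** Batch($l$)
> 1. For each class, of size $m$, read $2^l$ uniform samples with replacement if $2^l<m$. Otherwise read the whole class.
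> 2. Sort each batch by decreasing score. For $u\in(0,1]$, take the sample at position $\lceil u\cdot\text{batch size}\rceil$. Call its score and gradient $\hat a(u),\hat z^+(u)$ for the positives, and $\hat b(u),\hat z^-(u)$ for the negatives.
> 3. Set $\tilde a_i=\hat a(i/P)$, $\tilde b_j=\hat b(j/N)$ and $\hat Y=Y(\tilde a,\tilde b)$.
> 4. Return $\hat g_l=2\iint_{\hat Y}(\hat z^-(v)-\hat z^+(u))\,du\,dv$.
>
> **function** Gradient()
> 1. Set $G=$ Batch(0), and draw $l\ge1$ with probability $2^{-l}$.
> 2. If $l\le L$, add $2^l\,(\text{Batch}(l)-\text{Batch}(l-1))$ to $G$.
> 3. Return $G$.

With $L=\lceil\log_2N\rceil$ the estimator is exactly unbiased, and it needs no knowledge of $\sigma$.

### 3.4 Computational Complexity

**Theorem 1 (gradients).** *Let $\Delta$ be supermodular and let $0\le\varepsilon\le1/2$.*

*(a) For a suitable $L$, Algorithm 1 has bias $O(\varepsilon)$, cost $O(\log n)$ and second moment $O(\sigma_\varepsilon^2\log^2n)$.*

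*(b) Every estimator with bias at most $\varepsilon$ satisfies $QV=\Omega(\sigma_\varepsilon^2/\log^2n)$, even for $d=1$.*

Theorem 1 does not assume a linear model. For training, we take affine scores $c_x+\langle w,z_x\rangle$, with $\|z_x\|\le1$ and arbitrary offsets $c_x$. A read now reveals $(c_x,z_x)$. A training set consists of any number of lists, one per query, each with $P$ positives and $N$ negatives. The objective is $\frac\lambda2\|w\|^2$ plus the average hinge.

Let $R(\lambda,\alpha)$ be the least worst-case expected number of reads, among all algorithms whose expected suboptimality is at most $\alpha$ on every training set.

**Theorem 2 (training).** *Let $\Delta$ be supermodular and let $\lambda>0$. Then*
$$\Omega\Big(\frac{\sigma^2}{\lambda\alpha\,\log^2n}\Big)\;\le\;R(\lambda,\alpha)\;\le\;O\Big(\frac{\sigma^2\log^3n}{\lambda\alpha}\Big).$$
*The upper bound holds whenever $\lambda\alpha\le1$. The lower bound holds for all $\alpha$ below a positive threshold that depends on $\Delta$ and $\lambda$.*

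The lower bound applies to all algorithms, whether or not they use gradients. An ordinary SVM needs $O(1/(\lambda\alpha))$ reads [10, 14], so $\sigma^2$ measures the price of non-decomposability.

These theorems count reads. For a general loss, step 3 of Batch is a full-size problem, solvable in polynomial time by submodular minimization [6]. For AP and NDCG it can be avoided.

**Theorem 3 (running time).** *Let $\Delta$ be additive and satisfy (M1) and (M2), with constant-time access to $\ell_{ij}$ and to the samples of each class. There is an unbiased estimator with cost $O(\log n)$ and second moment $O(\log^2n)$ that uses $O((d+\log n)\log n)$ expected operations besides its reads. For affine scores and $\lambda\alpha\le1$, training takes expected time $O((d+\log n)\log^3n/(\lambda\alpha))$.*

## 4. Standard Loss Functions

Theorems 1 and 2 reduce the cost of a loss to a deterministic calculation.

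**Theorem 4.** *For $P\le N$ and every $0\le\varepsilon\le1/64$, the sensitivities are as follows.*

| Loss | Restriction | $\sigma_\varepsilon^2$ |
|---|---|---|
| AP, NDCG, any additive loss with (M1) and (M2) | none | $\Theta(1)$ |
| NDCG@$k$, precision@$k$, recall@$k$ | $k\le\sqrt N$ | $\Theta(1)$ |
| F-measure | $N\le P^2$ | $\Theta(N/P)$ |
| Reciprocal rank | none | $\Theta(P)$ |
| Any QS-suitable loss | none | $O(P)$ |
| Recall@$k$ | $k=\lceil N/2\rceil$ | $\Theta(\min\{N,N^2/P^2\})$ |

Stochastic gradient descent with exact inference on a whole list comes with the bound $O(n/(\lambda\alpha))$ on the number of reads. Theorems 2 and 4 replace the factor $n$ by $\log^3n$ for AP and NDCG, and by $P\log^3n$ for every loss covered by [12]. In the other direction, consider recall@$\lceil N/2\rceil$ with $P\le\sqrt N$. At high accuracy, no algorithm improves on reading whole lists by more than a factor $O(\log^2 n)$.

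## 5. Discussion

For supermodular losses, one stability parameter determines the cost of gradient estimation and of high-accuracy training, up to a factor $O(\log^5n)$. It separates losses, such as AP and reciprocal rank, that the same exact inference algorithm handles in the same time.

The training lower bound uses unrestricted offsets and small $\alpha$. With bounded scores and coarse accuracy, a sensitive loss may be cheaper than $\sigma$ suggests. We have not determined the sensitivity of interpolated AP, treated graded relevance, or tested the estimator experimentally.

# Appendix

Section A proves the two observations and Section B the upper bounds. Section C proves the lower bounds. Sections D and E prove Theorems 4 and 3.

## A. Proofs of the Observations

Let $\chi(u,v)^2=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2$. Then $\chi(u,v)$ is the chord of a unit-circle arc of length $|\vartheta(u)-\vartheta(v)|$. Since $\sin$ and $\sin^2$ are 1-Lipschitz,
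$$\max\{|u-v|,|\sqrt u-\sqrt v|\}\le|\vartheta(u)-\vartheta(v)|\le\tfrac\pi2\chi(u,v)\le3\sqrt{|u-v|}.\tag{2}$$

**Proof of Observation 1.** Let $Y$ and $Y'$ maximize the objectives $\Phi$ and $\Phi'$ of the two inputs. The function $\Phi'$ is supermodular, and $\Phi'-\Phi$ is a sum of nonnegative cell weights. Hence
$$\Phi'(Y\cup Y')-\Phi'(Y')\ge\Phi'(Y)-\Phi'(Y\cap Y')\ge\Phi(Y)-\Phi(Y\cap Y')\ge0.$$
So $Y\cup Y'$ maximizes $\Phi'$. The case $\Phi'=\Phi$ gives the first claim, and the general case gives the second. ∎

**Proof of Observation 2.** The Kullback–Leibler divergence between Bernoulli laws with means $v$ and $u$ is at least $\chi(u,v)^2$. By (2), this is at least $(\vartheta(u)-\vartheta(v))^2/3$. By the Chernoff bound [7], the deviation at a fixed $u$ exceeds $r$ with probability at most $2e^{-Br^2/3}$.

Split the range $[0,\pi/2]$ of $\vartheta$ into $\lceil\frac\pi2\sqrt B\rceil$ equal parts, and take a union bound over the interior grid points. There is no error at the two endpoints. Between grid points, monotonicity adds at most $B^{-1/2}$. Integrating the tail gives the moment bound. ∎

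## B. Justification of Algorithm 1

**Lemma 5.** *The error $e_l=\mathbb E\|\hat g_l-g\|^2$ is $O(\varepsilon^2+\sigma_\varepsilon^2(l+1)2^{-l})$. It is zero when $2^l\ge N$.*

*Proof.* The second claim holds because the whole list is read. For the first, put $B=2^l$ and $Y=Y(a,b)$.

Generate the batch of a sampled class of size $m>B$ from independent uniform variables $U_1,\dots,U_B$, where $U_k$ selects the sample of rank $\lceil mU_k\rceil$. The batch is within distance $D_B$ of the class. Stretching it changes each tail fraction by less than $1/m$, which by (2) adds at most $3/\sqrt m$ to the distance. Replacing one class at a time gives
$$|\hat Y\triangle Y|\le2\varepsilon+\sigma_\varepsilon\sum_{\text{sampled classes}}\big(D_B+4/\sqrt B\big).$$
Replacing $\hat Y$ by $Y$ in step 4 changes the output by at most $4|\hat Y\triangle Y|$.

It remains to compare $\int\omega\hat z$ with $\int\omega z$ for each sampled class. Here $z(u)$ is the gradient of the sample of rank $\lceil mu\rceil$, and $\omega(u)\in[0,1]$ is the length of the section of $Y$ at $u$. The function $\omega$ is monotone, and we extend it by constants outside $(0,1]$.

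Let $\hat U(u)$ be the $\lceil Bu\rceil$-th smallest $U_k$. Then $\hat z(u)=z(\hat U(u))$, and $|\hat U(u)-u|\le D_B$ by (2). Therefore
$$\Big\|\int_0^1\omega\hat z-\frac1B\sum_k\omega(U_k)z(U_k)\Big\|\le\int_0^1|\omega(u+D_B)-\omega(u-D_B)|\,du\le2D_B.$$
The average has mean $\int\omega z$ and variance at most $1/B$. Observation 2 and (1) complete the proof. ∎

**Proof of Theorem 1(a).** Let $L$ be the least $l\ge0$ such that $2^l\ge N$ or $\sigma_\varepsilon^2(l+1)\le\varepsilon^22^l$. The corrections telescope, so $\mathbb EG=\mathbb E\hat g_L$. The bias is thus at most $\sqrt{e_L}=O(\varepsilon)$. The expected number of reads is at most $2+3L$.

The minimality of $L$, together with (1) for $l=0$, gives $\varepsilon^2=O(\sigma_\varepsilon^2(l+1)2^{-l})$ for all $l\le L$. Since $\|\hat g_0\|\le4$,
$$\mathbb E\|G\|^2\le32+4\sum_{l=1}^L2^l(e_l+e_{l-1})=O(\sigma_\varepsilon^2\log^2n).\qquad∎$$

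**Proof of the upper bound in Theorem 2.** We use the following result [10]. For a $\lambda$-strongly convex objective with unbiased subgradients of second moment at most $V'$, projected stochastic gradient descent with weighted averaging has expected suboptimality at most $2V'/(\lambda(T+1))$ after $T$ steps.

Each hinge is convex and 4-Lipschitz, so the optimum lies in the ball of radius $4/\lambda$. On this ball, choose a uniform list and use $\lambda w+G$, with $G$ from Theorem 1(a) at $\varepsilon=0$. Then $V'=O(\sigma^2\log^2n)$, and each step makes $O(\log n)$ expected reads. ∎

## C. Lower Bound on Complexity

For finitely supported distributions, let $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance.

**Lemma 6.** *Suppose a test decides whether independent draws come from $\mu$ or $\nu$. Suppose that in both cases it succeeds with probability at least $2/3$ and uses at most $Q$ draws in expectation. Then $Q=\Omega(H(\mu,\nu)^{-2})$.*

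*Proof.* Stop the test if it asks for more than $12Q$ draws. It still succeeds with probability at least $7/12$. So the laws of $\lfloor12Q\rfloor$ draws have total variation distance at least $1/6$. This distance is at most $\sqrt{12Q}\,H(\mu,\nu)$. ∎

The next lemma turns any witness of sensitivity into a hard testing problem.

**Lemma 7.** *There are a class, fixed scores for the other class, finitely supported distributions $\mu_0,\mu_1$ and a number $\gamma>0$ such that*
$$A(\mu_1)-A(\mu_0)\ge\varepsilon+\gamma,\qquad H(\mu_0,\mu_1)=O(\gamma\log n/\sigma_\varepsilon).$$
*Here $A(\mu)=\mathbb E|Y(a,b)|$ when the scores of the chosen class are drawn independently from $\mu$.*

*Proof.* **Ordering the witness.** Choose sorted vectors $x,x'\in\mathbb R^m$ at distance $\delta$ that attain at least half of the supremum $\sigma_\varepsilon$. Replace them by their coordinatewise maximum and minimum. This preserves $\delta$. By Observation 1, the new diagrams are nested and enclose both old ones. We may therefore assume that $x\ge x'$ and that their areas differ by $\varepsilon+2\gamma$, where
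$$\gamma\ge\tfrac14\sigma_\varepsilon(\delta+m^{-1/2})\ge1/(24\sqrt n).\tag{3}$$

**The distributions.** By Observation 2, there is an absolute constant $C\ge1$ such that $r=C\sqrt{\log n/m}$ satisfies $\Pr[D_m>r]\le1/(48n)\le\gamma/2$. Put
$$K=\max\Big\{1,\Big\lfloor\frac{\pi}{2(\delta+r)}\Big\rfloor\Big\},\qquad h=\frac\pi{2K}\le2(\delta+r).$$
Let $M$ exceed all scores in absolute value. Define the nonincreasing function
$$X(\theta)=\begin{cases}M&\theta\le0,\\ x_{\lceil m\sin^2\theta\rceil}&0<\theta\le\pi/2,\\ -M&\theta>\pi/2.\end{cases}$$
Draw $k\in\{1,\dots,K\}$ with probability
$$p_k=\sin^2(kh)-\sin^2((k-1)h)=\sin h\,\sin((2k-1)h).$$
Let $\mu^+$ be the law of $X((k-2)h)$, and let $\mu^-$ be the law of $X((k+1)h)$.

**They enclose the witness.** We claim that, when $D_m\le r$, a sorted sample of size $m$ from $\mu^+$ is at least $x$, and one from $\mu^-$ is at most $x'$. If $K=1$, the laws are point masses at $M$ and $-M$, and the claim is clear. Otherwise $h\ge\delta+r$.

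It suffices to compare tail fractions at each $t\in[-M,M)$. Let $\xi$ be $\vartheta$ of the fraction of entries of $x$ above $t$. Then $X(\theta)>t$ exactly when $\theta\le\xi$. Hence
$$\vartheta(\mu^+(t,\infty))\ge\min\{\pi/2,\,\xi+h\},\qquad\vartheta(\mu^-(t,\infty))\le\max\{0,\,\xi-h\}.$$
A tail probability of one or zero is reproduced exactly by the sample. In the remaining cases, the transformed tail of the first sample is at least $\xi+h-r\ge\xi$. That of the second is at most $\xi-h+r\le\xi-\delta$, which is at most the transformed tail of $x'$. This proves the claim.

Each enclosure fails with probability at most $\gamma/2$. By Observation 1, $A(\mu^+)$ and $A(\mu^-)$ differ by at least $\varepsilon+\gamma$. Name the two laws $\mu_0,\mu_1$ in increasing order of $A$.

**They are close.** Set $p_k=0$ outside $\{1,\dots,K\}$. Then $|p_{k+1}-p_k|\le2h^2$ for all $k$, and $p_k\ge(2h/\pi)^2\min\{k,K+1-k\}$ for $1\le k\le K$. Thus
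$$\sum_k(\sqrt{p_{k+1}}-\sqrt{p_k})^2\le\sum_{k=0}^K\frac{4h^4}{\max\{p_k,p_{k+1}\}}=O(h^2\log(2K)).$$
The laws $\mu^\pm$ are images, under the same map, of two translates of $p$ that lie three steps apart. Applying a map cannot increase $H$. The triangle inequality and $K=O(\sqrt n)$ give
$$H(\mu^+,\mu^-)=O(h\sqrt{\log n})=O\big((\delta+m^{-1/2})\log n\big).$$
Now apply (3). ∎

**Proof of Theorem 1(b).** Give every negative the gradient $1$ and every positive the gradient $0$, so that $g=2|Y(a,b)|$. Run the estimator on a random list from Lemma 7, drawing each score when it is first read.

The means of the output under $\mu_0$ and $\mu_1$ differ by at least $2(\varepsilon+\gamma)-2\varepsilon=2\gamma$. In particular, $V\ge\gamma^2$. By Chebyshev's inequality, averaging $\lceil3V/\gamma^2\rceil\le4V/\gamma^2$ runs on fresh lists identifies the distribution with probability at least $2/3$. Lemmas 6 and 7 give
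$$4QV/\gamma^2=\Omega\big(\sigma_\varepsilon^2/(\gamma^2\log^2n)\big).\qquad∎$$

**Proof of the lower bound in Theorem 2.** Apply Lemma 7 with $\varepsilon=0$. For small $\alpha$, choose an integer $k\ge1$ such that $\beta=\gamma/k$ lies in $[20\sqrt{\lambda\alpha},40\sqrt{\lambda\alpha}]$.

The great-circle arc from $\sqrt{\mu_0}$ to $\sqrt{\mu_1}$ consists of square roots of distributions, and its length is at most $2H(\mu_0,\mu_1)$. Cut it into $k$ equal pieces. Along one of them, $A$ increases by at least $\beta$. Since $A$ is continuous, this piece contains $\nu_0,\nu_1$ with
$$A(\nu_1)-A(\nu_0)=\beta,\qquad H(\nu_0,\nu_1)=O(\beta\log n/\sigma).$$

Only finitely many inputs $(a,b)$ can be formed from the supports of $\mu_0$ and $\mu_1$. Adding $t$ to all negative scores adds $2t|Y|$ to $\Phi(Y)$. So there is a $\rho>0$, independent of $\alpha$, such that $Y(a,b)$ is the unique maximizer for each of these inputs and all $0<t<2\rho$.

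Draw many independent lists from $\nu_s$, where $s\in\{0,1\}$ is unknown. With $w\in\mathbb R$, give the positives the constant scores $a_i$, and give the negatives the scores
$$b_j+\rho+2A(\nu_0)/\lambda+w.$$
Let $\bar A$ be the average of $|Y(a,b)|$ over the lists. On the interval $|w+2A(\nu_0)/\lambda|<\rho$, the training objective has derivative $\lambda w+2\bar A$.

With enough lists, $|\bar A-A(\nu_s)|\le\beta/4$ with probability at least $0.9$. Take $\alpha$ so small that $5\beta/(2\lambda)<\rho$. On this event the minimizer is $w^*=-2\bar A/\lambda$. By strong convexity, the output $\hat w$ of a valid algorithm on such a training set satisfies
$$\mathbb E(\lambda\hat w/2+\bar A)^2\le\lambda\alpha/2\le\beta^2/800.$$
Hence $|\lambda\hat w/2+\bar A|<\beta/4$ with probability at least $0.98$. Comparing $-\lambda\hat w/2$ with $A(\nu_0)+\beta/2$ therefore identifies $s$ with probability at least $0.88$.

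Each read uses at most one new draw from $\nu_s$. By Lemma 6, the worst-case expected number of reads is
$$\Omega\big(\sigma^2/(\beta^2\log^2n)\big)=\Omega\big(\sigma^2/(\lambda\alpha\log^2n)\big).\qquad∎$$

## D. Properties of the Standard Losses

We prove Theorem 4. Since $\sigma_\varepsilon\le\sigma$, upper bounds are needed only for $\varepsilon=0$.

Let $x,x'\in\mathbb R^m$ be sorted vectors at distance $\delta$. Applying (2) to their tail counts gives the following, whenever the indices are in range:
$$x'_i\ge x_{i+\lfloor\delta m\rfloor},\qquad\text{and}\qquad x'_i\le x_k\ \text{ if }\sqrt i-\sqrt k\ge\delta\sqrt m.\tag{4}$$
Both statements also hold with $x$ and $x'$ exchanged.

We also use the diagram $Y_0=\{(i,j):b_j\ge a_i\}$. When one class moves by distance $\delta$, it changes by area at most $\delta$. If $\Delta$ is nondecreasing under inclusion, then $Y_0\subseteq Y(a,b)$.

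### D.1 Additive Losses

For an additive loss, $Y(a,b)$ is the largest diagram of maximum total weight, where
$$W_{ij}=\ell_{ij}+\frac2{PN}(b_j-a_i).$$

**Lemma 8.** *Let $Y,Y'$ be the largest maximum-weight diagrams for arrays $W,W'$. Let $p,q\ge0$ be integers with $W'_{ij}\le W_{i+p,j-q}$ whenever both cells exist. Then $|Y'\setminus Y|\le p/P+q/N$.*

*Proof.* We may assume $p<P$. Let
$$S=\{(i,j):i\le P-p,\ y_{i+p}+q<j\le y'_i\}.$$
The set $Y'\setminus S$ has rows $\min\{y'_i,y_{i+p}+q\}$ for $i\le P-p$, and rows $y'_i$ afterwards. It is thus a diagram, so $S$ has nonnegative $W'$-weight.

The translate $S+(p,-q)$ therefore has nonnegative $W$-weight, and it is disjoint from $Y$. Its union with $Y$ has rows $y_i$ for $i\le p$, and rows $\max\{y_i,y'_{i-p}-q\}$ afterwards, so this union is a diagram. As $Y$ is the largest maximizer, $S$ must be empty.

Setting $y_i=N$ for $i>P$, we get $y'_i\le y_{i+p}+q$ for all $i$. So $Y'\setminus Y$ has at most $\sum_i(y_{i+p}-y_i+q)\le pN+qP$ cells. ∎

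Apply Lemma 8 in both directions, using the first part of (4). This gives three bounds.

| Condition | Class changed | $(p,q)$ | Bound on the change in area |
|---|---|---|---|
| (M1) | negatives | $(0,\lfloor\delta N\rfloor)$ | $2\delta$ |
| (M2) | positives | $(\lfloor\delta P\rfloor,\lfloor\delta P\rfloor)$ | $4\delta$ |
| (M2) | negatives | $(\lfloor\delta N\rfloor,\lfloor\delta N\rfloor)$ | $4\kappa\delta$ |

The two conditions together give $\sigma\le4$. Condition (M1) alone gives $\sigma\le\max\{2,\sqrt P\}$, because areas are at most one. Condition (M2) alone gives $\sigma\le\min\{4\kappa,\sqrt N\}$.

For a positional loss with cutoff $k$, we have $\ell_{ij}=0$ for $j>k$. Intersecting $Y(a,b)$ with $Y_0\cup\{j\le k\}$ can remove only cells of negative weight. Hence $Y(a,b)$ agrees with $Y_0$ in the columns $j>k$, and a change of the negatives alters it by area at most $\delta+k/N$. With the second row of the table, this gives $\sigma\le4$ for $k\le\sqrt N$.

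### D.2 The F-measure

We show that $\sigma\le23\sqrt\kappa$. Write $\Delta(Y)=f(c(Y))$, where
$$f(c)=1-\frac2{1+c},\qquad c(Y)=\min_i\frac{P+y_i}i\in I=[1,1+\kappa].$$

**Reduction to one variable.** For $c\in I$, the smallest diagram with $c(Y)\ge c$ is $T_c$, whose rows are $\lceil ci-P\rceil_+$. Cells outside $Y_0$ contribute negatively to the score term of $\Phi$. It follows that $Y(a,b)=Y_0\cup T_{c^*}$, where $c^*=c(Y(a,b))$ maximizes $f-\Gamma$ on $I$ and
$$\Gamma(c)=\frac2{PN}\sum_{(i,j)\in T_c}(a_i-b_j)_+.$$

**Smoothing.** Define the convex function
$$\bar\Gamma(c)=\frac2{PN}\sum_i\int_0^{(ci-P)_+}(a_i-b_{\lceil t\rceil})_+\,dt\ \le\ \Gamma(c).$$
Let $\bar c$ maximize the strictly concave function $f-\bar\Gamma$ on $I$, and put $c_0=\max\{1,\bar c/(1+1/P)\}$. Whenever $c_0i>P$, we have $\lceil c_0i-P\rceil\le\bar ci-P$. So $\Gamma(c_0)\le\bar\Gamma(\bar c)$, and the optimality of $c^*$ gives
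$$(f-\bar\Gamma)(\bar c)-(f-\bar\Gamma)(c^*)\le f(\bar c)-f(c_0)\le\frac2{P(1+\bar c)}.$$
The optimality of $\bar c$ gives $\bar\Gamma(c^*)-\bar\Gamma(\bar c)\ge f'(\bar c)(c^*-\bar c)$. The left side of the last display is therefore at least
$$f(\bar c)+f'(\bar c)(c^*-\bar c)-f(c^*)=\frac{2(c^*-\bar c)^2}{(1+\bar c)^2(1+c^*)}.$$
We conclude that
$$|c^*-\bar c|\le3\kappa/\sqrt P.\tag{5}$$

**Perturbation.** Change one class, of size $m$, by distance $\delta$, and put $\eta=\sqrt\kappa(\delta+m^{-1/2})\ge P^{-1/2}$. We must bound the change in area by $23\eta$, so we may assume $\eta\le1/10$. The left derivative of $\bar\Gamma$ is the nondecreasing function
$$S(c)=\frac2{PN}\sum_{i:\,ci>P}i\,(a_i-b_{\lceil ci-P\rceil})_+.$$
Let $\tilde S$ be its counterpart for the changed input. For $c\in I$ and $c_1=(1-5\eta)c$, we claim that
$$\tilde S(c_1)\le(1-5\eta)^{-2}S(c).\tag{6}$$
Fix $i$ with $c_1i>P$.

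*Suppose the negatives change.* Let $j=\lceil ci-P\rceil$ and $j_1=\lceil c_1i-P\rceil$. Then $j-j_1\ge5\eta ci-1\ge4\eta ci$ and $j\le ci$. Hence
$$\sqrt j-\sqrt{j_1}\ge2\eta\sqrt{ci}\ge\delta\sqrt N.$$
By (4), $b'_{j_1}\ge b_j$, and (6) holds term by term.

*Suppose the positives change.* Since $i>P/(2\kappa)$, we have $1/i\le2\eta^2\le\eta$ and $\delta\sqrt P\le\eta\sqrt{2i}$. For real $s\in(i-1,i]$, let $k=\lceil(1-4\eta)s\rceil$. Then
$$(1-5\eta)i\le k\le(1-3\eta)i.$$
The upper bound gives $\sqrt i-\sqrt k\ge\frac32\eta\sqrt i\ge\delta\sqrt P$, so $a'_i\le a_k$ by (4). The lower bound gives $ck\ge c_1i$. Thus term $i$ of $\tilde S(c_1)$ is at most $(1-5\eta)^{-1}$ times term $k$ of $S(c)$. Now integrate over $s$. Each $k$ arises on a set of length at most $(1-4\eta)^{-1}$, which proves (6).

**Conclusion.** Let $c_2=(1-5\eta)(1+\bar c)-1\le(1-5\eta)\bar c$. If $c_2>1$, then $\bar c>1$, so $S(\bar c)\le f'(\bar c)$. By (6),
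$$\tilde S(c_2)\le(1-5\eta)^{-2}f'(\bar c)=f'(c_2).$$
So the smoothed maximizer of the changed input is at least $c_2\ge\bar c-15\eta\kappa$. This is trivially true as well when $c_2\le1$.

By symmetry and (5), $c^*$ moves by at most $21\eta\kappa$. Then $T_{c^*}$ changes by area at most $21\eta+1/N\le22\eta$, and $Y_0$ changes by at most $\delta\le\eta$. The total is at most $23\eta$.

### D.3 Matching Examples

The first two rows of Theorem 4 are tight by (1). So are the rows for the F-measure and recall when $\kappa<64$. In the examples below, $M$ is very large and $\tau>0$ is very small. The optimal diagram then avoids all cells that involve a score $\pm M$. Subject to this, it maximizes the loss, and then minimizes the area.

**Reciprocal rank.** Give the negatives score $0$. Give $s$ positives score $M$ and the rest score $\tau$. The diagram is full for $s=0$ and empty for $s=1$. The distance is at most $3/\sqrt P$, so $\sigma_\varepsilon=\Omega(\sqrt P)$.

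**F-measure.** Let $64\le\kappa\le P$, and use the same scores with $s=\lceil P/\kappa\rceil\le2P/\kappa$. The diagram is $T_{P/s}$. Its rows $i>P/2$ have length at least $N/4-P\ge N/8$, so its area is at least $1/16$. With $32s$ in place of $s$, every row has length at most $N/32$. The areas differ by at least $1/32$, while $\delta+P^{-1/2}\le25/\sqrt\kappa$. So $\sigma_\varepsilon=\Omega(\sqrt\kappa)$.

**Recall.** Let $\kappa\ge64$ and $k=\lceil N/2\rceil$. Give the positives score $\tau$. Give $s$ negatives score $0$ and the rest score $-M$. For $s=k$, every row has length $k$, so the area is at least $1/2$. For $s=k-P$, no positive can leave the top $k$, and the diagram is empty. Both values of $s/N$ lie in $[3/8,5/8]$, so the distance is at most $2/\kappa$. Hence $\sigma_\varepsilon=\Omega(\min\{\kappa,\sqrt N\})$.

This completes the proof of Theorem 4. ∎

## E. Running Time

**Proof of Theorem 3.** By Section D.1, $\sigma\le4$. We replace step 3 of Batch by a computation of size $B=2^l$.

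Let $W$ be the weight array of $(\tilde a,\tilde b)$. By (M1), (M2) and the order of the scores,
$$W_{ij}\le W_{i+s,j-t}\qquad\text{for }0\le s\le t.\tag{7}$$
Each batch element occupies an interval of at most $p+1$ rows or $q+1$ columns, where $p=\lfloor P/B\rfloor$ and $q=\lfloor N/B\rfloor$. These intervals cut the array into blocks. Let $\tilde W$ be constant on each block, with the value of $W$ at the block's last row and column. Let $\tilde Y$ be its largest maximizer.

**Accuracy.** By (7), $\tilde W_{ij}\le W_{i+p,j-p}$ and $W_{ij}\le\tilde W_{i,j-p-q}$. Lemma 8 gives $|\tilde Y\triangle\hat Y|\le4/B$. When $B\ge N$, the blocks are single cells and $\tilde Y=\hat Y$. So Lemma 5 and Theorem 1(a) remain valid with $\tilde Y$ in place of $\hat Y$.

**Block structure.** Pick independently a uniform index in every row interval and every column interval. Keep each block whose selected cell lies in $\tilde Y$. The result is a diagram, and its expected weight is that of $\tilde Y$. Every outcome is therefore a maximizer, and is contained in $\tilde Y$. Hence $\tilde Y$ is a union of blocks.

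**Computation.** For each column interval, choose the longest suffix of row intervals that has maximum weight in a column of that interval. Since $\tilde W_{ij}$ is nonincreasing in $j$, these suffixes shrink as $j$ grows. They therefore form a diagram, which must be $\tilde Y$.

The divide-and-conquer scheme of [12] finds them all. Solve the middle column interval by a scan, and recurse on each side with the remaining range of rows. This takes $O(B\log(2B))$ operations, including the sorting. The integral in step 4 takes $O(Bd)$ more, by merging the block boundaries with the breakpoints of $\hat z^\pm$.

The expected total is $O\big(\sum_{l\le L}2^{-l}\cdot2^l(l+d)\big)=O((d+\log n)\log n)$. The training bound follows from the $O(\log^2n/(\lambda\alpha))$ steps used in Section B. ∎

## References

[1] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

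[2] S. Chakrabarti, R. Khanna, U. Sawant and C. Bhattacharyya. Structured learning for non-smooth ranking losses. *KDD*, 2008.

[3] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[4] E. Eban, M. Schain, A. Mackey, A. Gordon, R. Saurous and G. Elidan. Scalable learning of non-decomposable objectives. *AISTATS*, 2017.

[5] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[6] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[8] T. Joachims. A support vector method for multivariate performance measures. *ICML*, 2005.

[9] P. Kar, H. Narasimhan and P. Jain. Online and stochastic gradient methods for non-decomposable loss functions. *NIPS*, 2014.

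[10] S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[11] D. Levy, Y. Carmon, J. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

[12] P. Mohapatra, M. Rolínek, C. V. Jawahar, V. Kolmogorov and M. P. Kumar. Efficient optimization for rank-based loss functions. *CVPR*, 2018. arXiv:1604.08269.

[13] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[14] S. Shalev-Shwartz, Y. Singer, N. Srebro and A. Cotter. Pegasos: primal estimated sub-gradient solver for SVM. *Mathematical Programming*, 2011.

[15] D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

[16] B. Wang and T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. *ICML*, 2025.

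[17] Y. Yue, T. Finley, F. Radlinski and T. Joachims. A support vector method for optimizing average precision. *SIGIR*, 2007.
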